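\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\order}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}

\title{A short proof of the sampling theorem for\\
band-limited spin functions on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on the sphere with integer spin $s$ and harmonic band-limit
$L\ge|s|$ is determined by its samples on an equiangular grid of $L+1$ rings
with $2L+1$ points each. In exact arithmetic, one can pass between samples and
harmonic coefficients in $\order(L^3)$ operations, uniformly in $s$. We give a
short proof of this theorem of McEwen. For each azimuthal order we multiply the
lowest harmonic by the factors $\cos\theta-\cos\theta_t$, one ring at a time.
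The resulting basis is triangular with respect to both the samples and the
harmonics, and the two transforms follow by substitution. The only properties
of the harmonics that we use are their three-term recurrence and its initial
value. We need no extension to the torus, no Fourier series in colatitude and
no quadrature in colatitude. The proof applies to any $L+1$ distinct rings, at
most one of them at a pole. It also gives $\order(L^3)$ transforms on a ring
scheme with the minimal number of samples, $(L+1)^2-s^2$. We make no claim
about stability in floating-point arithmetic.
\end{abstract}

\noindent\textbf{Keywords:} \emph{spin spherical harmonics; sampling theorem;
Newton interpolation; algorithms}

\section{Introduction}

Scalar, vector and tensor fields on the sphere are studied in geophysics,
meteorology and cosmology, usually through their harmonic coefficients. Spin
functions treat all such fields in one framework. The temperature of the cosmic
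microwave background, for instance, has spin $0$, while its polarisation has
spin $\pm2$ \cite{zs}. Since a field is measured at finitely many points, one
wants to know which samples determine the coefficients of a band-limited field,
and how much work it takes to recover them.

Driscoll \& Healy \cite{dh} answered both questions for scalar functions, by an
exact quadrature on about $4L^2$ equiangular points, where $L$ is the
band-limit. Wiaux \emph{et al.}\ \cite{wjv} treated spin $\pm2$ by reduction to
the scalar case. The cost of such a reduction grows with the spin.

McEwen \cite{mcewen} obtained exact transforms for every integer spin and every
band-limit, at a cost of $\order(L^3)$ independently of the spin, on the grid
\begin{equation}\label{eq:grid}
\theta_t=\frac{\pi(2t+1)}{2L+1}\quad(0\le t\le L),\qquad
\varphi_p=\frac{\pi(2p+1)}{2L+1}\quad(0\le p\le 2L).
\end{equation}
The derivation extends the function to the torus, expands the Wigner
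$d$-functions in Fourier series, and inverts a triangular relation between
Fourier and harmonic coefficients. This last step proved numerically unstable.
Huffenberger \& Wandelt \cite{hw} replaced it by an exact integration, using
twice as many samples. McEwen \& Wiaux \cite{mw} then carried out the
integration on the rings \eqref{eq:grid}, with excellent accuracy in practice.
Theirs is now the standard proof of the theorem. A variant resamples the
extended function and applies Clenshaw--Curtis quadrature
\cite[Appendix~A]{rbc}.

A second line of work allows more general rings. Swarztrauber \& Spotz \cite{ss}
constructed scalar transforms for arbitrary latitudes. Khalid \emph{et al.}\
\cite{kkm} reached the minimal number of samples by solving a dense linear
system for each azimuthal order, at a total cost of $\order(L^4)$, and Elahi
\emph{et al.}\ \cite{elahi} did the same for spin functions. The work closest
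to ours is that of Khalid \cite{khalid}, who recently reduced the scalar cost
to $\order(L^3)$. There each order is written as a fixed weight times a
polynomial in $\cos\theta$ and is interpolated by Lagrange's formula, an idea
traced there to earlier work in geodesy. The coefficients are then found by
Gauss--Legendre quadrature or by the algorithm of \cite{mw}.

In this work we show that, if the interpolation is done in Newton's form, then
no integration stage is needed, for any spin. We prove the following.

\begin{theorem}\label{thm:main}
Let $s$ and $L$ be integers with $|s|\le L$. Let $\theta_0,\dots,\theta_L$ be
distinct points of $[0,\pi]$, with $0<\theta_t<\pi$ for $t<L$, and let
$\varphi_p=\varphi_0+2\pi p/(2L+1)$ for $0\le p\le2L$. A spin $s$ function $f$
whose harmonic coefficients $f_{\ell m}$ vanish for $\ell>L$ is determined by
the samples $f(\theta_t,\varphi_p)$. In exact arithmetic, the coefficients can
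be computed from the samples, and the samples from the coefficients, with
$\order(L^3)$ operations and $\order(L^2)$ storage. The implied constants are
absolute.
\end{theorem}

On the grid \eqref{eq:grid} this is the main result of \cite{mcewen}. The
further rings $L<t\le2L$ listed there are reflected copies and contain no new
data. As usual, an arithmetic operation or a square root counts as one
operation, and $\pi$ and the sines and cosines of $\theta_t/2$ and of the
longitudes are regarded as given.

The tools are classical. Newton's form was used to solve Vandermonde systems in
quadratic time by Bj\"orck \& Pereyra \cite{bp}. Higham
\cite{higham88,higham90} extended their method to polynomials with a three-term
recurrence, and Gonnet \cite{gonnet} gave an incremental version. Our treatment
of a single order is a weighted form of this method, which we prove in full.
The plan of finding the forward transform by inverting the synthesis is taken
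from \cite{mcewen}. Our contribution is the observation that these ideas
suffice for the whole theorem.

Sec.~\ref{sec:background} records the two formulae that we need. In
Sec.~\ref{sec:algorithms} we construct the transforms and prove that they are
exact. Sec.~\ref{sec:complexity} completes the proof by counting operations,
then treats minimal sampling and compares the argument with earlier ones. We
conclude in Sec.~\ref{sec:conclusions}.

\section{Mathematical background}\label{sec:background}

This section fixes conventions, which agree with those of \cite{mcewen}, and
contains only textbook material.

\subsection{Spin spherical harmonics}

Fix the spin $s$. For an integer order $m$, put
\[
a=|m+s|,\qquad b=|m-s|,\qquad k=k_m=\max(|m|,|s|)=\tfrac12(a+b).
\]
The spin spherical harmonics of order $m$ have degrees $\ell\ge k$ and are given
by \cite{goldberg}
\[
{}_sY_{\ell m}(\theta,\varphi)=y_{\ell m}(\theta)\,\e^{\im m\varphi},\qquad
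y_{\ell m}(\theta)=(-1)^s\sqrt{\frac{2\ell+1}{4\pi}}\;d^{\ell}_{m,-s}(\theta).
\]
We write $y_\ell$ for $y_{\ell m}$ when $m$ is fixed. With $j=\ell-k$, the
expression for the Wigner $d$-function in terms of Jacobi polynomials
\cite[Sec.~4.3]{vmk} reads
\begin{equation}\label{eq:jacobi}
y_\ell(\theta)=(-1)^{\max(m,-s)}
\sqrt{\frac{2\ell+1}{4\pi}\,\frac{j!\,(j+a+b)!}{(j+a)!\,(j+b)!}}\;
\sin^a\frac\theta2\,\cos^b\frac\theta2\;P_j^{(a,b)}(\cos\theta).
\end{equation}
This may be taken as the definition of the harmonics.

\subsection{The recurrence and its initial value}

The lowest harmonic of order $m$ is the case $j=0$ of \eqref{eq:jacobi}:
\begin{equation}\label{eq:seed}
y_k(\theta)=(-1)^{\max(m,-s)}\sqrt{\frac{2k+1}{4\pi}\binom{2k}{a}}\;
\sin^a\frac\theta2\,\cos^b\frac\theta2 .
\end{equation}
It has no zero in $(0,\pi)$, and for $k=0$ it is a non-zero constant. The higher
harmonics satisfy
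\begin{equation}\label{eq:rec}
\cos\theta\;y_\ell=\alpha_{\ell+1}\,y_{\ell+1}+\beta_\ell\,y_\ell
+\alpha_\ell\,y_{\ell-1}\qquad(\ell\ge k),
\end{equation}
where $y_{k-1}=0$, $\alpha_k=0$, $\beta_0=0$, and otherwise
\[
\alpha_\ell=\frac1\ell\sqrt{\frac{(\ell^2-m^2)(\ell^2-s^2)}{4\ell^2-1}}>0,
\qquad \beta_\ell=-\frac{ms}{\ell(\ell+1)} .
\]

To check \eqref{eq:rec}, note that \eqref{eq:jacobi} is the $j$th orthonormal
Jacobi polynomial times a function independent of $j$
\cite[Eq.~(4.3.3)]{szego}. These polynomials satisfy a recurrence of the form
\eqref{eq:rec} with
\[
\alpha_{k+j}^2=\frac{4j(j+a)(j+b)(j+a+b)}{(2j+a+b)^2\,((2j+a+b)^2-1)},\qquad
\beta_{k+j}=\frac{b^2-a^2}{(2j+a+b)(2j+a+b+2)},
\]
which is the normalised form of \cite[Eq.~(4.5.1)]{szego}. Now substitute
$2j+a+b=2\ell$, $b^2-a^2=-4ms$ and
$j(j+a)(j+b)(j+a+b)=(\ell^2-m^2)(\ell^2-s^2)$.

\section{Fast algorithms}\label{sec:algorithms}

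We adopt the hypotheses of Theorem~\ref{thm:main}. We first separate the
orders, and then treat each order with a pair of triangular matrices.

\subsection{Harmonic formulation}

A function band-limited at $L$ has the form
\begin{equation}\label{eq:synth}
f(\theta,\varphi)=\sum_{m=-L}^{L}G_m(\theta)\,\e^{\im m\varphi},\qquad
G_m=\sum_{\ell=k_m}^{L}f_{\ell m}\,y_{\ell m}.
\end{equation}
For $|m|,|m'|\le L$, the geometric sum $\sum_p\e^{\im(m'-m)\varphi_p}$ equals
$2L+1$ if $m'=m$ and vanishes otherwise. Hence
\begin{equation}\label{eq:dft}
G_m(\theta_t)=\frac1{2L+1}\sum_{p=0}^{2L}f(\theta_t,\varphi_p)\,
\e^{-\im m\varphi_p}.
\end{equation}
Fix $m$ and put $n=L-k$. It remains to pass between the vectors
\[
g=\bigl(G_m(\theta_t)\bigr)_{0\le t\le L}\qquad\text{and}\qquad
c=\bigl(f_{k+i,\,m}\bigr)_{0\le i\le n}.
\]

\subsection{A doubly triangular basis}

Put $x_t=\cos\theta_t$; these numbers are distinct. Define the functions
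\begin{equation}\label{eq:newton}
N_0=y_k,\qquad N_{j+1}=(\cos\theta-x_j)\,N_j\qquad(0\le j<n).
\end{equation}
Each new factor makes the function vanish on one more ring and raises its
harmonic degree by one.

\begin{lemma}\label{lem:tri}
Let $0\le j\le n$.
\begin{enumerate}
\item[(i)] The samples $A_{tj}=N_j(\theta_t)$ vanish for $t<j$, and
$A_{jj}\ne0$.
\item[(ii)] There are numbers $B_{ij}$, with $B_{jj}\ne0$, such that
$N_j=\sum_{i=0}^{j}B_{ij}\,y_{k+i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:newton},
\begin{equation}\label{eq:A}
A_{t0}=y_k(\theta_t),\qquad A_{t,j+1}=(x_t-x_j)\,A_{tj}.
\end{equation}
Thus $A_{tj}=y_k(\theta_t)\prod_{i<j}(x_t-x_i)$, which vanishes for $t<j$. For
$t=j$ the product is non-zero. So is $y_k(\theta_j)$, by \eqref{eq:seed}: either
$j<L$ and $0<\theta_j<\pi$, or $j=L$ and $k=0$.

(ii) Take $B_{00}=1$, and set $B_{ij}=0$ for $i<0$ and for $i>j$. Given the
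expansion of $N_j$, multiply it by $\cos\theta-x_j$ and apply \eqref{eq:rec}.
This gives the expansion of $N_{j+1}$, with
\begin{equation}\label{eq:B}
B_{i,j+1}=\alpha_{k+i}\,B_{i-1,j}+(\beta_{k+i}-x_j)\,B_{ij}
+\alpha_{k+i+1}\,B_{i+1,j}\qquad(0\le i\le j+1).
\end{equation}
In particular $B_{j+1,j+1}=\alpha_{k+j+1}B_{jj}\ne0$.
\end{proof}

\subsection{Forward and inverse transform}\label{sec:fwdinv}

By Lemma~\ref{lem:tri}(ii), the matrix $B=(B_{ij})_{0\le i,j\le n}$ is upper
triangular and invertible. Put $\gamma=B^{-1}c$. Then $G_m=\sum_j\gamma_jN_j$,
and so
\begin{equation}\label{eq:main}
c=B\gamma,\qquad g=A\gamma .
\end{equation}
By Lemma~\ref{lem:tri}(i), the first $n+1$ rows of $A$ form a lower triangular
invertible matrix. The two transforms are therefore as follows.

\paragraph{Forward transform.}
Compute the values $G_m(\theta_t)$ by \eqref{eq:dft}. For each $m$, find
$\gamma$ from $g_0,\dots,g_n$ by forward substitution in $A\gamma=g$, and
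return $c=B\gamma$.

\paragraph{Inverse transform.}
For each $m$, find $\gamma$ from $c$ by back substitution in $B\gamma=c$, and
form $g=A\gamma$. Then evaluate the first sum in \eqref{eq:synth} at each sample
point.

\medskip
Both procedures are exact. In particular, the samples determine $f$.

\section{Complexity analysis and discussion}\label{sec:complexity}

\subsection{Memory and computational complexity}

The sums over $p$ in \eqref{eq:dft}, or over $m$ in \eqref{eq:synth}, are
$\order(L^2)$ in number and have $2L+1$ terms each. For a fixed order, the
matrices $A$ and $B$ have at most $(L+1)^2$ entries each. An entry of the first
column of $A$ costs $\order(L)$ operations by \eqref{eq:seed}, since
$a+b\le2L$. Every other entry of $A$ or $B$ costs $\order(1)$, by \eqref{eq:A}
or \eqref{eq:B}. The substitution and the matrix--vector product cost
$\order(L^2)$. There are $2L+1$ orders, so each transform takes $\order(L^3)$
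operations, including the construction of the matrices.

Only one pair $A,B$ is held at a time, so the storage is $\order(L^2)$. None of
these bounds depends on $s$ or on the rings. This completes the proof of
Theorem~\ref{thm:main}.\qed

\subsection{Number of samples}

On the grid \eqref{eq:grid} the last ring is the south pole. There
\eqref{eq:jacobi} vanishes unless $m=s$, so
$f(\pi,\varphi)=G_s(\pi)\,\e^{\im s\varphi}$ and a single sample gives the whole
ring. Hence $L(2L+1)+1$ samples suffice, as in \cite{mcewen,mw}.

The forward transform reads order $m$ only on the rings $t\le L-k_m$. We can
therefore combine it with the ring sizes and the descending sweep over orders
of \cite{kkm,elahi}. The case $s=0$ of the next result is due to Khalid
\cite{khalid}, who states it for the colatitudes \eqref{eq:grid} in any order
that puts the one-point ring at the pole.

\begin{corollary}\label{cor:min}
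Let $s$, $L$ and the $\theta_t$ be as in Theorem~\ref{thm:main}. For
$0\le t\le L-|s|$, place $M_t=2(L-t)+1$ points at the longitudes
$\varphi_{tp}=2\pi p/M_t$, $0\le p<M_t$, on the ring $\theta_t$. Sampling at
these $(L+1)^2-s^2$ points is a bijection from the spin $s$ functions
band-limited at $L$ onto $\mathbb{C}^{(L+1)^2-s^2}$. In exact arithmetic both
transforms take $\order(L^3)$ operations, uniformly in $s$.
\end{corollary}

\begin{proof}
Treat the orders by decreasing $|m|$, and suppose that $G_{m'}$ is known on all
rings whenever $|m'|>|m|$. For $0\le t\le L-k_m$,
\[
\frac1{M_t}\sum_{p=0}^{M_t-1}f(\theta_t,\varphi_{tp})\,\e^{-\im m\varphi_{tp}}
=\sum_{\substack{|m'|\le L\\ m'\equiv m\ (\mathrm{mod}\ M_t)}}G_{m'}(\theta_t).
\]
Since $|m|\le L-t$, every $m'\ne m$ on the right has $|m'|\ge M_t-|m|>|m|$, so
its term is known. We thus obtain $g_0,\dots,g_n$, at a cost of $\order(L)$
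each. Forward substitution gives $\gamma$, and \eqref{eq:main} gives both the
coefficients of order $m$ and the values of $G_m$ on all rings. Each order costs
$\order(L^2)$.

The sampling map is therefore injective. It is bijective because there are
$\sum_{\ell=|s|}^L(2\ell+1)=(L+1)^2-s^2$ coefficients and equally many samples.
The inverse transform is that of Sec.~\ref{sec:fwdinv}.
\end{proof}

\subsection{Comparison with earlier proofs}

Each argument in the table below uses a discrete Fourier transform in longitude
and a recursion that generates Wigner or Legendre functions. The table lists
what is needed in addition.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.26\textwidth}p{0.66\textwidth}}
\hline
Proof & Further ingredients\\
\hline
McEwen \cite{mcewen} &
Fourier series of $d^\ell_{mn}$ in terms of its values at $\pi/2$; symmetry
relations; even and odd extensions to the torus; a Fourier transform in
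$\theta$; a triangular solve.\\
McEwen \& Wiaux \cite{mw} &
The same Fourier series; a symmetry relation; a periodic extension; a Fourier
transform in $\theta$; the integrals
$\int_0^\pi\e^{\im q\theta}\sin\theta\,\mathrm{d}\theta$ and a convolution with
them.\\
Khalid \cite{khalid}\newline (scalar case) &
Polynomial structure of each order; Lagrange interpolation to a second set of
rings, at the zeros of a Legendre polynomial; Gauss--Legendre weights and
exactness of the rule. Alternatively, the algorithm of \cite{mw}.\\
This work &
The products \eqref{eq:newton}; a triangular solve.\\
\hline
\end{tabular}
\end{center}

The saving comes from the choice of intermediate basis. Fourier modes in
$\theta$ and Lagrange functions are adapted to the samples, but a separate
argument is needed to relate them to the harmonics. The functions $N_j$ are
built by multiplication by $\cos\theta$, whose action is already known on both
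sides: it is diagonal on the samples and tridiagonal on the harmonics.

\subsection{Numerical stability}

Theorem~\ref{thm:main}, like the result of \cite{mcewen}, concerns exact
arithmetic. We prove no rounding error bound and report no experiments. The
algorithm should not be run in floating-point arithmetic with the rings in the
order \eqref{eq:grid}. For $s=0$ and $m=L$, for example, it divides by a number
that contains the very small factor $\sin^L\theta_0$.

In Theorem~\ref{thm:main} the rings may be reordered separately for each $m$.
A natural choice is to take as ring $j$ the unused ring on which $|N_j|$ is
largest. This maximum is non-zero, because $y_k$ is non-zero on at least $n+1$
rings and only $j\le n$ have been used. The choice ensures
$|A_{tj}|\le|A_{jj}|$ and leaves the complexity unchanged. It is the analogue of
the pivoting order in \cite{higham90}, and we have not analysed its accuracy.
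For computations on the grid \eqref{eq:grid}, the algorithm of \cite{mw} has
demonstrated accuracy and should be preferred.

\section{Conclusions}\label{sec:conclusions}

We have reproved the sampling theorem of \cite{mcewen} for all integer spins and
all band-limits, with its $\order(L^3)$ operation count in exact arithmetic.
After a Fourier transform in longitude, the proof consists of one lemma: the
Newton products \eqref{eq:newton} are triangular with respect to both the
samples and the harmonics. Equal spacing of the colatitudes plays no role, and
the same lemma gives exact $\order(L^3)$ transforms on a ring scheme with the
minimal number of samples. Whether a suitable ordering of the rings makes these
transforms provably stable is a question that we leave open.

\end{document}
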